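# Programmatic policies in polynomial time: the case of deterministic octagonal gridworlds

Claude

*Autonomous unpublished manuscript*

We study deterministic $n\times n$ gridworlds whose regions are cut out by $k$ linear predicates, with $n$ written in binary. When the predicates are *octagonal* (horizontal, vertical or diagonal), we prove that reachability is decidable in time polynomial in $k$ and $\log n$. Within the same time, a policy for any solvable instance can be synthesized as a program with nested procedures, and checked. The result holds on the discrete grid itself and does not depend on the length of the path. Its core is a reachability algorithm for a class of directed graphs given by intervals of integers. We also prove that allowing one more slope, such as $-2/3$, makes reachability PSPACE-complete. The same holds for every finite extension of the octagonal slopes, except possibly when all oblique slopes are, up to sign, powers of one integer. That case remains open.

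CCS Concepts: • **Computing methodologies** → **Planning for deterministic actions**; • **Theory of computation** → *Design and analysis of algorithms*.

Additional Key Words and Phrases: Program synthesis, Gridworld, Straight-line programs, One-counter automata

## 1 INTRODUCTION

Programmatic reinforcement learning seeks policies that can be read and verified. This raises a basic question. If the environment is a short program, is there a short program that solves it, and can we find one without enumerating the states?

Shabadi [12] posed this question for gridworlds partitioned by linear predicates. For a continuous relaxation with $k$ regions, that work obtains policies of size $O(k^4pD\log D)$, where $p$ counts the changes of direction and $D$ bounds the coordinates. Both $p$ and $D$ can be exponential in the size of the environment program, and the translation back to the grid assumes that the grid is fine enough. The sequel by Shabadi, Fijalkow and Matricon [13] is also continuous, as is the decidability theory of planar differential inclusions [3]. For mazes with axis-parallel obstacles, shallow decision trees are known to suffice [10].

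Diagonal predicates make the problem much harder. A diagonal boundary can turn a bundle of parallel paths without merging them, so the position along a boundary behaves like a counter. Reachability with one bounded binary counter is PSPACE-complete in general [7]. Polynomial algorithms are known when moves are undirected, by the orbit-counting algorithm of Agol, Hass and Thurston [1], and for the related tasks of tracing curves and iterating interval exchanges [5, 6]. A gridworld, however, has both one-way moves and choices.

We answer the question positively for all discrete gridworlds with horizontal, vertical and diagonal predicates. To our knowledge, neither polynomial-time reachability nor polynomial-size policies were known for this class. We then show that efficient synthesis requires some restriction on slopes, unless P = PSPACE.

## 2 REACHABILITY IN AN OCTAGONAL GRIDWORLD

We use the model `LINGRID` of [12]. The cells are the points of $\{0,\dots,n\}^2$. There are $k$ predicates $ax+by\le c$, and all integers are written in binary. The grid is partitioned into nonempty regions, each a conjunction of predicates and negated predicates. Each region $R$ allows a set $\mathcal A(R)$ of the unit moves `LEFT`, `RIGHT`, `UP`, `DOWN`. A path is *valid* if it stays in the grid and every move is allowed in the cell where it starts. The instance is *solvable* if a valid path leads from the entry cell $e$ to the target region $T$.

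A gridworld is *octagonal* if all its predicates have $a,b\in\{-1,0,1\}$, so that their slopes are $0$, $\infty$ or $\pm1$. Regions may be arbitrarily thin.

These gridworlds contain more than spirals. Take $N$ rows that can be travelled in both directions, and close them with nested U-turns. For even $N$ and $a$, a constant number of regions can join row $i$ to row $N-1-i$ on the right and to row $(a-1-i)\bmod N$ on the left. A round trip then adds $a$ modulo $N$, so reachability depends on $\gcd(a,N)$.

## 3 CONTRIBUTIONS

**Policies with procedures.** A *face* is a maximal set of cells on which all predicates have constant truth values. A *hop* is a nonempty valid path whose cells, except possibly the last, lie in one face. A hop can be walked greedily once its endpoint is known (Lemma A.1). As in [12], our instructions lead from one boundary to another. We combine them using procedures, each of which calls only earlier ones. The last procedure is the main one.

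| | | | |
|---|---|---|---|
| $\mathcal P$ | ::= | (name `:=` $\mathcal B$)$^*$ | *Program* |
| $\mathcal B$ | ::= | name `;` name | *Two calls* |
| | or | `FROM` segment `GOTO` $(\mathcal E,\mathcal E)$ | *Instruction* |
| $\mathcal E$ | ::= | $c$, $\;c\pm x$, or $c\pm y$ | *New coordinate* |

Grammar 1. Policies with procedures. The current cell is $(x,y)$.

A program is *correct* if every instruction prescribes a hop from every cell of its segment, and the run from $e$ satisfies every `FROM` clause it meets and ends in $T$.

**Synthesis in polynomial time.** Our main result is the following.

**Theorem 3.1.** *Given an octagonal gridworld, one can decide in time polynomial in $k$ and $\log n$ whether it is solvable and, if so, output a correct program. Correctness of a program can be checked in polynomial time, and a correct program runs in polynomial time per move.*

The proof, in Appendix B, rests on a result about one counter. An *interval system* is a finite set of *transitions* $\theta=(I,I',\varepsilon,l,u)$. Here $I,I'$ are finite integer intervals, $\varepsilon=\pm1$, and $l\le u$ are integers, with $l=-\infty$ and $u=+\infty$ also permitted. The transition has an edge $x\to y$ whenever
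$$x\in I,\qquad y\in I',\qquad l\le y-\varepsilon x\le u .$$
It is *two-sided* if $l$ and $u$ are both finite, and *one-sided* otherwise. The system is *separated* if its two-sided transitions have pairwise disjoint source intervals $I$.

We describe a path by the word of its letters $(\theta,\delta)$, where $\delta=y-\varepsilon x$ is the *offset*. A *straight-line program* (SLP) defines a word by a list of rules, each a letter or the concatenation of two earlier rules.

**Theorem 3.2.** *In a separated interval system written in binary, reachability between two given points is decidable in polynomial time. When a path exists, an SLP for one can be computed in polynomial time.*

Without separation, interval systems include the PSPACE-complete automata of [7]. Gridworlds yield separated systems for a geometric reason: wherever the agent can usefully turn back, it can also slide along the boundary, and sliding is one-sided.

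**The effect of other slopes.** Appendix C proves a limit on how far Theorem 3.1 can extend.

**Theorem 3.3.** *Let $\Sigma\subset\mathbb Q\cup\{\infty\}$ be a finite set containing $0,\infty,1,-1$. Suppose there is no integer $b\ge1$ such that every finite nonzero element of $\Sigma$ has the form $\pm b^j$ with $j\in\mathbb Z$. Then reachability in gridworlds with slopes in $\Sigma$ is PSPACE-complete, even if every region allows at most one move.*

For example, it suffices to add predicates $2x+3y\le c$. For such $\Sigma$, unless NP = PSPACE, no language whose programs can be verified in polynomial time has polynomial-size winning programs for all solvable instances.

**Future work.** Among finite extensions of the octagonal slopes, the two theorems leave open exactly the case of powers of one integer $b\ge2$. Our programs need not follow shortest paths, and we have not optimized the degree of the polynomial. We do not treat stochastic transitions.

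## A FACES, HOPS AND PROGRAMS

In Appendices A and B, gridworlds are octagonal. The *forms* are the eight functions $\pm x,\pm y,\pm(x+y),\pm(x-y)$. Every predicate and every negated predicate is a half-plane $\lambda\ge c$ for some form $\lambda$. A face $R$ therefore consists of the lattice points $p$ with $\lambda(p)\ge\min_R\lambda$ for all forms $\lambda$.

There are $O(k^2)$ faces. They and their bounds can be computed in polynomial time, for instance by integer programming in two variables. Each face lies in one region and inherits its moves.

For a set $A$ of moves, let $C(R,A)$ be $\{0\}$ if $R$ lies on a line of slope $\pm1$, and the cone generated by $A$ otherwise.

**Lemma A.1.** *Let $p,q$ be cells of a face $R$. There is a path from $p$ to $q$ inside $R$ with moves in $A$ if and only if $q-p\in C(R,A)$. In that case, one is obtained by repeatedly taking any move that stays in $R$ and approaches $q$.*

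*Proof.* No move stays on a diagonal line, so assume that $R$ lies on no such line. The condition is clearly necessary. If it holds, every move approaching $q$ belongs to $A$ and preserves the condition. We must show that one such move stays in $R$.

If $p$ and $q$ share a row or a column, this follows from convexity. Otherwise, by symmetry, both coordinates of $q-p$ are positive. At $p+(1,0)$ and $p+(0,1)$, the forms $x$, $y$ and $x+y$ lie between their values at $p$ and $q$. The form $x-y$ changes by $+1$ and $-1$ respectively. It is not constant on $R$, so one of these two cells respects its bounds. □

Thus there is a hop from $p\in R$ to a cell $p'$ exactly when, for some $d\in\mathcal A(R)$,
$$p'-d\in R\quad\text{and}\quad p'-d-p\in C(R,\mathcal A(R)).\tag{1}$$

**Lemma A.2.** *Correctness of a program can be checked in polynomial time, and a correct program runs in polynomial time per move.*

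*Proof.* Fix an instruction, a face $R$ and a move $d$. The cells of the instruction's segment that lie in $R$, are sent into the grid, and satisfy (1) form a subsegment. We check that these subsegments cover the segment.

Next we compute, for every procedure, its affine effect $f$ and the segment $S$ of starting cells from which all its `FROM` clauses hold. For two consecutive calls these are $f_2\circ f_1$ and $S_1\cap f_1^{-1}(S_2)$. All numbers have polynomial length. It remains to test $e\in S$ and $f(e)\in T$ for the main procedure.

Execution needs only a call stack, whose depth is at most the size of the program, and Lemma A.1. □

## B POLYNOMIAL-TIME SYNTHESIS

We use the usual polynomial-time operations on SLPs: extracting a factor, taking a power, and substituting letters. When letters carry displacements, we can also compute the position after any prefix, and how far a path can be translated while each step stays within its intervals. All of these follow by induction on the rules.

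We rely on two published results.

- **Orbit counting** [1]. Given in binary an integer interval and a list of translations between subintervals, one can count the connected components of the resulting undirected graph in polynomial time.
- **Compressed free reduction** [9, 11]. Given an SLP over letters and their formal inverses, one can compute an SLP for the freely reduced word in polynomial time.

### B.1 Deterministic orbits

Let $f$ be a partial map from a finite integer interval $X$ to itself. Suppose its domain consists of $m$ disjoint intervals, and $f$ is a translation on each. It need not be injective. The *itinerary* of a point lists the intervals used along its orbit.

The algorithm below is a variant of that in [1] which also records paths. We include the analysis.

**Lemma B.1.** *The following can be done in polynomial time.*

1. *Given intervals $A,B$, decide whether the orbit of some point of $A$ meets $B$. If so, find such a point and an SLP for its itinerary up to the first visit.*
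2. *Given a point and a binary number $L$, find an SLP for the first $L$ letters of its itinerary, or for all of it if it is shorter.*

*Proof.* (1) Make $f$ undefined on $B$. Let $\Gamma$ be the undirected multigraph with edges $\{x,f(x)\}$. An edge traversed forwards is labelled by the interval containing $x$, and backwards by its inverse. Every component of $\Gamma$ has at most as many edges as vertices, and hence so does every subgraph.

We can test whether a component meets both $A$ and $B$. Add the edges $\{x,x+1\}$ inside each of them, and check by orbit counting whether one further edge between them changes the number of components. Binary search then gives connected points $s\in A$ and $t\in B$. Since $f(t)$ is undefined, their component is a tree directed towards $t$.

It now suffices to find an SLP for any walk from $s$ to $t$. Indeed, $f$ is injective on each interval, so cancelling adjacent inverse letters is the same as removing a backtrack. Free reduction therefore yields the unique simple path, which is the orbit.

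*The algorithm.* We maintain at most $m$ *pairings*. Each consists of two intervals of equal width, its *sides*, joined point by point by a translation. It carries one word, stored as an SLP, that labels a walk in $\Gamma$ from each point of one side to its partner. Initially the pairings are those of $f$. We also maintain two tokens, starting at $s$ and $t$, with the words they have travelled. A pairing is deleted when its sides coincide or become empty.

Round $i$ has three steps.

- Let $N_i$ be the largest point of any side. Choose a widest side $U=(z_i,N_i]$ ending there. Let $w_i$ be its width and $U-t_i$ its partner, so $t_i>0$.
- Move each token in $U$, and each side of another pairing contained in $U$, down by the least multiple of $t_i$ after which it is no longer contained in $U$. Update its word by the corresponding power of the chosen word.
- Remove the edges of the chosen pairing whose upper endpoint exceeds every point of the other pairings.

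The second step slides edges along edges, so it preserves the components and their numbers of edges. The third step, read from the top down, removes edges at leaves that carry no token. So the tokens stay connected, and they coincide once no pairing is left. Their two words give the required walk.

*The number of rounds.* Consider $4m+3$ consecutive rounds without a deletion. After round $i$, the chosen side is $(z_i,N_{i+1}]$. Write $v_i$ for its width. Some side of another pairing also ends at $N_{i+1}$ and extends further down. Hence $z_{i+1}<z_i$ and $w_{i+1}>v_i$, and round $i+1$ moves the side chosen in round $i$ down by at least $t_{i+1}$.

At the start of round $i+1$, each of the top $v_i$ points has one edge going down by $t_i$ and another going down by $t_{i+1}$. These $2v_i$ edges span at most $v_i+\max(t_i,t_{i+1})$ vertices. Therefore $\max(t_i,t_{i+1})\ge v_i$.

Call round $i$ *long* if $t_i\ge\min(v_{i-1},v_i)$. After the first round of the block, one of any two consecutive rounds is long, so at least $2m+1$ are. There are at most $2m$ sides. Hence there are long rounds $i<j$ such that rounds $i-1$ and $j-1$ choose the same side. Sides never move up or widen, so
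$$\Delta:=N_i-N_j\ge t_i\ge\min(v_{i-1},v_i),\qquad v_{j-1}\le v_{i-1}.$$

If $v_i\le w_i/2$, round $i$ at least halves the product of the widths of all pairings. Otherwise $v_i>v_{i-1}/2$, so $v_{i-1}\le2\Delta$. For $i\le r<j$ we then have
$$w_r\le N_i-z_{j-1}=\Delta+v_{j-1}\le3\Delta .$$
Round $r$ multiplies the product by $1-(N_r-N_{r+1})/w_r$, so together these rounds multiply it by at most $\exp(-1/3)$.

The product starts at most $|X|^m$, never increases, and is at least $1$. There are at most $m$ deletions. Thus there are $O(m^2\log(2|X|))$ rounds, each adding polynomially many rules.

(2) Any cycle of $f$ can be translated down, keeping its itinerary, until it contains the lower endpoint $a$ of one of the $m$ intervals. For each such endpoint, use (1) to test whether it is periodic. If it is, compute its cycle word and the largest $\sigma_a$ for which $a+\sigma_a$ follows the same word.

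All points of $[a,a+\sigma_a]$ repeat that word forever, and every cycle meets one of these intervals. So the given orbit meets either one of them or one of the at most $m+1$ intervals where $f$ is undefined. Find the visit by (1), append a power of the cycle word if needed, and truncate. □

### B.2 Two-sided transitions

We now allow a choice of offset at every step. The idea is that, between interval endpoints, a path can be made to use least offsets first and greatest offsets afterwards. The two deterministic parts can then be joined using polynomially many intervals.

**Lemma B.2.** *Consider a separated system in which all transitions are two-sided and have $\varepsilon=1$. Given intervals $A,B$, one can compute in polynomial time the least and greatest points of $B$ reachable from $A$, if any. For any reachable point, one can compute a starting point in $A$ and an SLP for a path.*

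*Proof.* It suffices to treat reachability from a point $s$ to a point $t$. A new source vertex handles $A$. To test whether a subinterval of $B$ is reached, replace its outgoing edges by steps $x\to x+1$ leading to its maximum. Binary search then finds the extreme points.

We can also remove the constraints $y\in I'$. Send each transition to a fresh copy of $I+[l,u]$, and translate the part corresponding to $I'$ back into place. The vertices now form an interval $X$ partitioned into *pieces*. A piece $J$ has either no outgoing edges, or exactly the edges $x\to x+\delta$ with $l_J\le\delta\le u_J$.

Make $s$ and $t$ singleton pieces, and call the endpoints of pieces *corners*. Put $f^-(x)=x+l_J$ and $f^+(x)=x+u_J$ for $x\in J$.

A pair $(c,c')$ of distinct corners is *primitive* if $c'$ is reachable from $c$ and no shortest path between them has a corner in its interior. By induction on distance, primitive pairs generate reachability among corners. We give a test that accepts every primitive pair and supplies a path for every pair it accepts. A search in the graph of accepted pairs then finishes the proof.

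*The test.* Let $r_0=c,r_1,\dots$ be the $f^-$-orbit of $c$, followed for at most $|X|$ steps, and let $J_i$ be the piece of $r_i$. Define
$$h_0=c,\qquad h_{i+1}=\min(h_i,\max J_i)+u_{J_i}.\tag{2}$$
By induction, the endpoints of paths from $c$ with itinerary $J_0\cdots J_{i-1}$ form exactly the interval $[r_i,h_i]$. For each corner $a$, let
$$H_a=\max\{h_i: i\ge1,\ r_i\le a\},$$
with $\max\emptyset=-\infty$. Accept if, for some $a$, the $f^+$-orbit of a point of $[a,H_a]$ meets $c'$. Given $H_a$, Lemma B.1 decides this.

*Primitive pairs are accepted.* Take a shortest path $x_0=c,\dots,x_L=c'$, so $L<|X|$. Suppose one offset is above its minimum and a later one is below its maximum. Decrease the first by one and increase the second by one. The points in between move down by one. They were not corners, so they stay in their pieces. The result is again a shortest path, and so again has no interior corner.

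Repeating this, we obtain an index $\tau<L$ such that the offset leaving $x_i$ is minimal for $i<\tau$ and maximal for $i>\tau$.

Let $\nu\le L$ be the first index at which $r_\nu$ and $x_\nu$ lie in different pieces, or $\nu=L$ if there is none. Then $\nu>\tau$ and $r_\nu\le x_\nu\le h_\nu$. Some corner $a$ satisfies $r_\nu\le a\le x_\nu$: take the lower endpoint of the piece of $x_\nu$ if the pieces differ, and $c'$ otherwise. Thus $x_\nu\in[a,H_a]$, and its $f^+$-orbit meets $c'$.

*Accepted pairs have short SLPs.* Let $y\in[a,H_a]$ be the point found, and let $i$ attain $H_a$, so $y\in[r_i,h_i]$. For $0\le j\le i$ set
$$x_j=\max\Big(r_j,\ y-\sum_{j\le j'<i}u_{J_{j'}}\Big).$$
This sequence lies between $(r_j)$ and any path from $c$ to $y$ with the same itinerary. It therefore starts at $c$ and has that itinerary too.

The second term minus the first is nondecreasing in $j$. So the sequence uses minimal offsets, then at most one intermediate offset, then maximal offsets. We locate the switch by binary search in the SLP of the itinerary. Lemma B.1 supplies the rest of the path, from $y$ to $c'$.

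*Computing $H_a$.* Split each piece according to whether $f^-(x)\le a$, and *mark* the parts where this holds. Lemma B.1 gives an SLP for the refined itinerary. Each letter acts on $h$ by (2), using its original piece.

A rule $V$ then acts as $h\mapsto\min(h+\alpha_V,\beta_V)$, where $\alpha_V$ is the sum of its maximal offsets. If $h+\alpha_V\le\beta_V$, no minimum inside $V$ lowers the value. Let $\gamma_V$ be the largest sum of maximal offsets over a prefix of $V$ ending in a marked letter. These three numbers are computed by induction on the rules.

Let $M_V(h)$ be the largest value obtained just after a marked letter when $V$ is applied to $h$. For $V=V_1V_2$,
$$M_V(h)=\begin{cases}\max\big(h+\gamma_{V_1},\ M_{V_2}(h+\alpha_{V_1})\big)&\text{if }h+\alpha_{V_1}\le\beta_{V_1},\\[2pt] \max\big(M_{V_1}(h),\ M_{V_2}(\beta_{V_1})\big)&\text{otherwise.}\end{cases}$$
The number $M_{V_2}(\beta_{V_1})$ does not depend on $h$, so we precompute it for each rule in order. Every evaluation then makes only one recursive call. Evaluating the main rule at $c$ gives $H_a$, and an index attaining it, in polynomial time. □

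### B.3 One-sided transitions

For one-sided transitions, we repeat an improving cycle until it meets a bound. This kind of acceleration is standard in interval analysis [14].

*Proof of Theorem 3.2.* First remove the signs. Translate the vertices so that they are positive, and replace each edge $x\to y$ of sign $\varepsilon$ by $x\to\varepsilon y$ and $-x\to-\varepsilon y$. The new system is separated and all its signs are $1$. Paths from $s$ to $t$ correspond to paths from $s$ to $\pm t$.

We maintain a union $Z$ of intervals, initially $\{s\}$, and can produce an SLP from $s$ to any point of $Z$. The algorithm works in phases. Each phase answers the question, or adds to $Z$ a new endpoint of a source or target interval, or deletes a transition. So there are linearly many phases.

Let $r$ be the number of one-sided transitions. For one-sided $\theta$, let $Y_\theta^i$ be the set of endpoints of paths from $Z$ that end with $\theta$ and have at most $i$ one-sided steps.

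If $u=+\infty$, the image of a set under $\theta$ is a final segment of $I'$, determined by the least point of the set in $I$. The case $l=-\infty$ is symmetric. Hence each $Y^i_\theta$ is an interval. Applying Lemma B.2 to the intervals of $Z\cup\bigcup_\theta Y^i_\theta$ computes all the $Y_\theta^{i+1}$. Tracing these computations backwards gives an SLP to any of their points.

If $Y_\theta^{2r+1}=Y_\theta^{2r}$ for all $\theta$, the sets have stabilized. One more application of Lemma B.2 answers the question.

Otherwise, take a witnessing path to a point of some $Y_\theta^{2r+1}\setminus Y_\theta^{2r}$. Let $\theta_1,\dots,\theta_{2r+1}$ be its one-sided steps and $y_1,\dots,y_{2r+1}$ their endpoints. Then $y_j\notin Y_{\theta_j}^{j-1}$ for every $j$, since otherwise fewer one-sided steps would suffice.

Choose $r+1\le i<j\le2r+1$ with $\theta_i=\theta_j$, and now call this transition $\theta$. By symmetry assume it has $u=+\infty$. The final segment $Y_\theta^{j-1}$ contains $y_i$ but not $y_j$, so $d=y_i-y_j>0$.

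Let $\Pi$ be the subpath from $y_i$ to $y_j$. Let $\sigma\ge0$ be maximal such that the translate $\Pi-\sigma$ is a path with the same transitions. We can follow
$$\Pi,\quad\Pi-d,\quad\dots,\quad\Pi-\lfloor\sigma/d\rfloor d$$
in succession, and the word of this path is a power of the word of $\Pi$. It ends with $\theta$, below $y_i-\sigma$. By increasing its last offset we land exactly at $y_i-\sigma$. We therefore have SLPs to all points of $\Pi-\sigma$.

By maximality of $\sigma$, one of two cases occurs.

- The last point of $\Pi-\sigma$ is the minimum of the target interval $I'$ of $\theta$. Changing the last offset then reaches any point of $I'$. We add $I'$ to $Z$ and delete $\theta$.
- An earlier point $c$ of $\Pi-\sigma$ is an endpoint of a source or target interval. The part of $\Pi-\sigma$ after $c$ ends with $\theta$ and has at most $r$ one-sided steps. If $c$ were in $Z$, we would have $y_j-\sigma\in Y^r_\theta$, hence $y_j\in Y_\theta^r\subseteq Y_\theta^{j-1}$, a contradiction. So $c$ is new, and we add it to $Z$.

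Each phase takes polynomial time and adds polynomially many rules to those already built. □

### B.4 From gridworlds to interval systems

For each predicate or negated predicate $\lambda\ge c$, its *gate* is the set of cells with $\lambda=c$. A move changes every form by at most one. So a move that changes face enters one of these half-planes and lands on its gate. We say that it *crosses* that gate.

We index the cells of a gate by $x$, or by $y$ if the gate is vertical. Different gates receive disjoint intervals of vertices.

Let $S$ be a segment of a gate inside a face $R$, and let $d\in A\subseteq\mathcal A(R)$. Let $G'$ be a gate whose half-plane is disjoint from $R$. The corresponding *exit relation* consists of the pairs $(p,p')\in S\times G'$ with $p'-d\in R$ and $p'-d-p\in C(R,A)$. By Lemma A.1, these relations describe all hops with moves in $A$ that leave $R$ from $S$.

**Lemma B.3.** *An exit relation is a union of at most four transitions.*

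*Proof.* Let $i,j$ be the indices of $p,p'$. The conditions $p\in S$ and $p'-d\in R$ restrict $i$ and $j$ to intervals. The cone imposes weak sign conditions on the two coordinates of $p'-d-p$. Each coordinate is affine in $i,j$ with coefficients in $\{0,\pm1\}$. Conditions involving at most one variable are absorbed into the intervals.

This leaves one transition, unless there are conditions on both $j-i-c_1$ and $j+i-c_2$. In that case, cut the $(i,j)$-plane into four closed quadrants at their common zero. On each quadrant, one of the two expressions has constant sign and vanishes only at the apex. Its condition is either vacuous or leaves at most one point. □

Cut each gate into $O(k)$ *stretches*, on each of which the faces of a cell and of its four neighbours are constant. Here the outside of the grid counts as one more face. Let $v$ be the vector between consecutive cells of the gate.

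A stretch $S$ is *sliding* if it is a single cell, or if, for one choice of sign, a fixed word of at most two moves validly leads from $p$ to $p\pm v$ whenever both are in $S$. On the gate $\lambda=c$, call a move $d$ *forward* if $\lambda(d)=1$. There are at most two forward moves.

**Lemma B.4.** *Let $S$ be a non-sliding stretch in a face $R$. Suppose a valid path without repeated cells crosses the gate of $S$ into $p\in S$. Then it makes only forward moves up to and including the move that leaves $R$.*

*Proof.* Let $f$ be the crossing move, which is forward. By definition of a stretch, $f$ is allowed in every cell of $S-f$.

If $d\in\mathcal A(R)$ has $\lambda(d)=0$, then $d=\pm v$ and $S$ is sliding. If $\lambda(d)=-1$ and $d\ne-f$, then $d+f=\pm v$ and the word $(d,f)$ makes $S$ sliding. So the only possible non-forward move in $R$ is $-f$.

Suppose the path uses it during this visit to $R$, and consider its first use. The preceding move is not $f$, since no cell is repeated. It is therefore the other forward move $f'$, made inside $R$. In particular $f',-f\in\mathcal A(R)$, and $f'-f=\pm v$.

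The first move from $p$ is then forward and stays in $R$, so $S+f\subseteq R$ or $S+f'\subseteq R$. If $q$ and $q+f'-f$ both belong to $S$, then $q+f'$ lies in both of these translates, and hence in $R$. The word $(f',-f)$ makes $S$ sliding, a contradiction. □

*Proof of Theorem 3.1.* Assume $e\notin T$. We build a separated system whose vertices are the cells of the gates, together with some auxiliary vertices.

A start vertex has transitions to the intervals of gate cells reached by a hop leaving the face of $e$. Each stretch in $T$ has a transition to a final vertex. All of these have $l=-\infty$ and $u=+\infty$.

Every other stretch $S$, lying on a gate $\lambda=c$ and in a face $R$, is treated as follows.

*Case 1: $S$ is sliding.* Take all its exit relations with $A=\mathcal A(R)$, split into transitions by Lemma B.3. Give each transition a private copy of $S$ as its source. Connect $S$ to each copy by the one-sided transition $j\ge i$ or $j\le i$, according to the direction of sliding.

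In the remaining cases $S$ is not sliding, and we let $A$ be the set of forward moves in $\mathcal A(R)$.

*Case 2: $|A|\le1$.* Each cell of $S$ has at most one exit cell, although the exit move may cross several gates. Shrink the source of each transition to the points that have a successor, which form an interval. Then remove from each source the points covered by earlier transitions. This leaves polynomially many transitions with disjoint sources, and each exit is represented on a gate that it crosses.

*Case 3: $|A|=2$.* By symmetry $\lambda=x+y$ and $A=\{\texttt{RIGHT},\texttt{UP}\}$. Write $p=(i,c-i)$. By Lemma A.1, a cell $q\in R$ is reachable from $p$ by these moves inside $R$ exactly when $q\ge p$ coordinatewise. This also holds if $R$ lies on a diagonal line, because $|S|\ge2$ forces that line to be the gate.

Consider an exit from $q$ that crosses a gate $\mu=c'$. Then $\mu(q)=c'-1\ge\mu(p)$.

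Suppose first that $\mu\ne x+y$. If the move is `RIGHT`, then $\mu$ is $x$ or $x-y$. In both cases $y_q\ge y_p$ implies $x_q\ge x_p$. Only one inequality links the two indices, so the exit relation is one-sided. The move `UP` is symmetric.

At most one gate with $\mu=x+y$ can be crossed from $R$. Let $[\alpha,\beta]$ be the range of $x$ on $R\cap\{x+y=c'-1\}$. Restrict $i$ to the interval on which $[i,i+c'-1-c]$ meets $[\alpha,\beta]$. The two moves together then reach exactly the cells of that gate with index in
$$[i,\ i+c'-c]\cap[\alpha,\beta+1].$$
This is a single two-sided transition.

The system is therefore separated, and it has polynomial size. Every path in it describes a valid path in the grid. Conversely, take a shortest valid path from $e$ to $T$ and cut it where it changes face. It has no repeated cells. By Lemma B.4 and induction, the system reaches the first cell of each new face, on a gate crossed by the move into that cell. So the final vertex is reachable exactly when the gridworld is solvable.

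Apply Theorem 3.2 and translate the letters of the resulting SLP.

- An exit letter $(\theta,\delta)$ sends index $i$ to $\varepsilon i+\delta$. It becomes one instruction, whose segment is $\{i\in I:\varepsilon i+\delta\in I'\}$.
- A sliding letter becomes a power of a word of at most two moves, which takes $O(\log n)$ procedures.
- The first letter becomes an instruction with a constant destination. The last letter is erased.

This is a correct program, and Lemma A.2 gives the remaining claims. □

## C HARDNESS FOR OTHER SLOPES

Fix $\Sigma$ as in Theorem 3.3. Membership in PSPACE follows by guessing the path one move at a time and applying Savitch's theorem. Hardness will come from the rounding that occurs when the agent turns at an oblique line. Rounded linear dynamics are known to be PSPACE-hard in unbounded dimension [4]. Here we have only one integer, and all our maps must preserve its order.

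### C.1 Spirals that iterate rounded maps

A *$\Sigma$-chain* is a composition of maps $z\mapsto\lfloor az\rfloor+\beta$, where $\beta\in\mathbb Z$, $a>0$, and one of $\pm a,\pm1/a$ belongs to $\Sigma$.

**Lemma C.1.** *Let $F$ be a $\Sigma$-chain and let $0\le z_0<z_1\le z_*$. Suppose the $F$-orbit of $z_0$ eventually takes a value at least $z_1$, and is nonnegative until then. One can construct in polynomial time a gridworld with slopes in $\Sigma$, and at most one move per region, that is solvable exactly when the first such value is $z_*$.*

*Proof.* Use square tiles of side $2L+1$. Choose $L$ larger than $z_*$ and than the absolute value of every intermediate result of $F$ on $[0,z_1]$. Polynomially many bits suffice.

Arrange some tiles in a simple closed corridor, and allow no moves elsewhere. The agent's *track* is its signed distance to the right of the corridor's centre line. A straight tile allows only the move along the corridor.

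In a corner tile, use as coordinates the incoming track $z$ and the outgoing track $z'$. At a left turn, prescribe the incoming move when $z'+1\le az+\beta$. At a right turn, prescribe it when $z'>az+\beta$. Elsewhere in the tile, prescribe the outgoing move. In both cases the agent turns exactly once, onto track $\lfloor az\rfloor+\beta$.

Let the corridor run counterclockwise around a rectangle, with one bump on its bottom side for each map of $F$. A bump has the directions right, up, right, down, right. To implement multiplier $a$, its four corners would need slopes $-1/a$, $-a$, $1/a$ and $a$ respectively. Use a corner whose slope is in $\Sigma$, and put the identity map at all other corners. One lap now applies $F$.

Start on track $z_0$ in a straight tile before the first bump. In that tile, remove all moves from tracks at least $z_1$, and make track $z_*$ the target. □

**Lemma C.2.** *There are coprime integers $p,q$, with $q\ge2$ and $p\ge2q$, such that for each of the maps*
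$$g(z)=z+c,\qquad g(z)=\lfloor(pz+c)/q\rfloor,\qquad g(z)=\lfloor(qz+c)/p\rfloor\qquad(c\in\mathbb Z),\tag{3}$$
*some $\Sigma$-chain of bounded length sends $qz$ to $q\,g(z)$ for all $z$.*

*Proof.* We first find a non-integer rational $\gamma>1$ such that $\lfloor\gamma z\rfloor$ and $\lfloor z/\gamma\rfloor$ are $\Sigma$-chains. This is immediate unless every available multiplier is an integer or the reciprocal of one.

In that case, consider the group generated by the multipliers. If all its elements above $1$ were integers, it would be discrete, hence generated by one integer, contrary to the hypothesis. So it contains a non-integer $\gamma=A/B>1$, with $A,B$ products of available integers. Multiplying first and then dividing gives both maps.

Write $\gamma=p_0/q_0$ in lowest terms, and put $\rho_m(z)=m\lfloor z/m\rfloor$. Call $m$ *good* if $\rho_m$ is a $\Sigma$-chain. We need three facts.

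- *The number $q_0$ is good.* The map $\lfloor\lfloor\gamma z\rfloor/\gamma\rfloor+1$ adds one to multiples of $q_0$ and fixes all other integers. Applying its translates for the residues $0,\dots,q_0-2$ in order gives $\rho_{q_0}+q_0-1$.
- *If $m$ is good, so are $\gamma m$ and $m/\gamma$ whenever they are integers.* Indeed $\rho_{\gamma m}(z)=\gamma\rho_m(\lfloor z/\gamma\rfloor)$, and similarly for $1/\gamma$.
- *If $m,m'$ are good, so is $M=\operatorname{lcm}(m,m')$.* A distance strictly between $0$ and $M$ fails to be divisible by one of $m,m'$. Given two points at that distance, translating the lower one to $0$ and applying that rounding brings them closer. Repeat until $0$ and $M-1$ merge. The resulting map is nondecreasing and commutes with translation by $M$, so it is $\rho_M$ plus a constant.

If $q_0^j$ is good, these facts show successively that $p_0q_0^{j-1}$, $p_0q_0^j$ and $q_0^{j+1}$ are good. So all powers of $q_0$, and hence of $p_0$, are good.

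Choose $j$ with $\gamma^j\ge2$, and set $p=p_0^j$ and $q=q_0^j$. The second map in (3) is implemented by $qz\mapsto pz\mapsto\rho_q(pz+c)$. The third is implemented by $qz\mapsto\rho_p(qz+c)$, followed by $j$ exact divisions by $\gamma$. □

From now on, a *chain* is a composition of the maps (3).

### C.2 Reading digits without losing them

Let $\gamma=p/q\ge2$ and $\pi(z)=\lfloor\gamma z\rfloor$. Square brackets denote the truth value of a condition, as $0$ or $1$. Call a set $E\subseteq\mathbb Z$ *testable* if $z\mapsto z+[z\in E]$ is a chain. The set $\mathbb Z$ is testable, and so is any translate of a testable set.

**Lemma C.3.** *If $E$ is testable, then so are $\pi^{-1}(E)$ and $\{qt:pt\in E\}$, each with two additional maps.*

*Proof.* Apply $\pi$ and then the test for $E$. The result is $y=\gamma z-\phi+b$, where $\phi\in[0,1)$ is the fractional part of $\gamma z$ and $b=[\pi(z)\in E]$. Since $\gamma\ge2$,
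$$\lceil y/\gamma\rceil=z+b,\qquad \lfloor(y-1)/\gamma\rfloor+1=z+[\,b=1\text{ and }\phi=0\,].$$
Both maps have the form (3), and $\phi=0$ exactly when $q$ divides $z$. □

By iteration, $\{q^st+j:p^st\in E\}$ is testable whenever $E$ is. In particular, every residue class modulo a power of $q$ is testable.

Fix $w$ and $s$ with $2w\le q^s$, and write $z=q^st+h$ with $0\le h<q^s$. We use $t$ as a clock and $h$ as a state. Define
$$e_i(t)=\pi^i(p^st)\bmod q .$$
A *condition* is a statement $t\equiv c\pmod{q^i}$ or $e_i(t)=c$. By Lemma C.3, a chain of length $O(s+i)$ increments $z$ exactly when $h$ has a given value $j$ and a given condition holds.

**Lemma C.4.** *Suppose we are given conditions that partition the values of $t$, and for each a nondecreasing map $g:[0,w)\to[0,w)$. There is a chain that sends $q^st+h$ to $q^st+g(h)$ for all $0\le h<w$, where $g$ is the map selected by $t$. Its length is polynomial in $w$, $s$, the number of conditions and their indices.*

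*Proof.* Treat each condition in turn. For $a=w-1,\dots,0$, and within that for $j=a,\dots,w+g(a)-1$, increment if $h=j$ and the condition holds.

Suppose the condition holds and the initial state is $h_0$. The stages $a>h_0$ do nothing. Stage $h_0$ moves the state to $w+g(h_0)$. Later stages do nothing because $g$ is nondecreasing. Finally subtract $w$. □

The values $e_i$ determine the digits of the clock, much as parity vectors do in the $3x+1$ problem [8]. Put $y_i=\pi^i(p^st)$ and $r_i=p\,e_i(t)\bmod q$. Then $py_i=qy_{i+1}+r_i$, so for every $m$,
$$t\equiv\sum_{i<m}p^{-s-1-i}\,q^i\,r_i\pmod{q^m}.\tag{4}$$

### C.3 Evaluating a quantified formula

Formulas can be evaluated by reachability in grid graphs [2]. We use a version of this idea in which one lap handles one assignment.

*Proof of Theorem 3.3.* Take a quantified Boolean formula $Q_{m-1}x_{m-1}\cdots Q_0x_0\,\varphi$, with $\varphi$ in conjunctive normal form. Interpret $x_i$ as saying that digit $i$ of $t$ in base $q$ is nonzero.

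By (4), these digits are obtained by adding $m$ numbers, each determined by one $e_i(t)$. Carry-save addition followed by one ordinary addition has logarithmic depth. Hence we can construct in polynomial time an equivalent formula $\psi$ for $\varphi$: a complete binary tree of $\wedge$ and $\vee$ gates, of logarithmic depth $d$, whose leaves each depend on one $e_i(t)$. Its depth does not depend on $s$.

Expand each quantifier into a gate with $q$ children. This gives a tree of depth $d+m$, with one copy of $\psi$ for each $t=0,\dots,q^m-1$, in that order.

Let $K=d+m+1$. To a node at height $i$ we assign a sequence of nondecreasing maps of $[-K,K]$. The sequence will send $0$ to $i+1$ if the node is true and to $-(i+1)$ otherwise, and will fix every point outside $[-(i+1),i+1]$. Each map below fixes all points not mentioned.

- A leaf sends $0$ to $1$ or $-1$, according to its value.
- At a gate, concatenate the sequences of its children, with a separating map between consecutive ones. For $\wedge$, this map sends $-i$ to $-(i+1)$ and $(-i,i]$ to $0$. For $\vee$, it sends $i$ to $i+1$ and $[-i,i)$ to $0$.
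- End the gate with a closing map sending $\pm i$ to $\pm(i+1)$.

The claimed behaviour follows by induction. Once a child decides the gate, the state moves beyond the range affected by the remaining children. Otherwise it returns to $0$ for the next child.

Cut the root's sequence before each copy of $\psi$. Block $t$ consists of the sequence for $\psi$, followed by a composition of closing and separating maps. In the first part, each map is fixed or selected by one $e_i(t)$. The second part depends only on how many of the lowest $m$ digits of $t$ form a trailing run of the digit $q-1$. This is determined by a partition into $m(q-1)+1$ residue classes modulo powers of $q$.

Apply Lemma C.4 with $w=2K+1$ and the least admissible $s$, shifting states by $K$. We obtain one chain of polynomial size that executes block $t$ on clock value $t$. Append the translation by $q^s$, which advances the clock.

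Starting from $z=K$, the orbit first reaches or exceeds $q^{s+m}$ after $q^m$ iterations. Its value is then $q^{s+m}+2K$ exactly when the quantified formula is true. Lemmas C.2 and C.1, with these three values multiplied by $q$, give the required gridworld. □
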